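# Collapse of a Markov-modulated Duplication-Deletion Random Graph to a Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Markov-modulated duplication-deletion graph of Hamdi, Krishnamurthy and Yin, the neighbor of a node of degree one is protected from deletion. This paper determines the effect of that rule on the graph of fixed size $N$. First, for all connection probabilities below one, the graph breaks irreversibly into disjoint edges. After $O(N^2)$ expected steps, at most six nodes lie in larger components. Second, the exact asymptotics of the collapse are obtained for every connected initial graph. The degree distribution approaches the point mass at one at rate $N/n$, with an explicit coefficient that integrates the past of the Markov chain. The final stage converges to a Markov-modulated death process started from infinity. The collapse time has an explicit limit law, whose mean is proportional to $\log 2$ for odd $N$ and to $1-\log 2$ for even $N$.

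## I. INTRODUCTION

Networks in which a newcomer copies the contacts of an existing member are standard models in biology and in the study of social networks. This paper concerns the fixed size version of the model of Hamdi, Krishnamurthy and Yin [1], that is, the case $r=0$ of their construction.

Let $\theta_n$, $n=0,1,\ldots$, be a Markov chain on $\{1,\ldots,M\}$ with transition matrix $I+\rho Q$ and initial law $\pi_0$. State $i$ has a connection probability $p(i)$ and a deletion probability $q(i)$. A node of degree one is a *leaf*. A node adjacent to a leaf is *protected*, and every other node is *deletable*. Starting from a simple graph $G_0$ on $N$ nodes, the graph evolves as follows.

---

**Algorithm 1.** Fixed size duplication-deletion graph with protection

Given $G_n$ and $\theta_n$, the step is *active* with probability $q(\theta_n)$. Otherwise $G_{n+1}=G_n$. An active step has two parts.

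**Step 1: Deletion.** Remove a uniformly chosen deletable node $w$ and its edges.

**Step 2: Duplication.** Choose a parent $u$ uniformly among the remaining $N-1$ nodes. Join a new node to $u$. Join it also to each neighbor of $u$, independently with probability $p(\theta_n)$.

---

The protection rule is stated in [1] directly after the algorithm, as a means of avoiding isolated nodes. That paper does not specify what happens when a protected node is drawn for deletion. To keep the size fixed, one can either draw again or cancel the step. Algorithm 1 draws again, and Sec. IV treats cancellation.

### Context: Why does the protection rule matter?

The analysis in [1] rests on a stationary degree distribution for each Markov state. It is computed from a linear recursion [1, Theorem 2.1] whose coefficients ignore the protection rule. It is natural to ask whether the rule is indeed negligible.

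A simple observation suggests that it is not. Components never merge, and a deletion can split one. Without protection, splitting is balanced by the extinction of small components. With protection no component can disappear, so the number of components never decreases. The questions are how far the fragmentation goes and how fast it proceeds.

### Main Results and Paper Organization:

*Notation:* Let $g_n(i)$ be the fraction of nodes of $G_n$ with degree $i$, and let $J(G)$ be the number of components of $G$. Components with $2,3,4,5$ nodes are called dimers, trimers, tetramers and pentamers. The *excess* of a component $H$ is $e(H)=|H|-2$. The excess of the graph is
$$k_n=\sum_{H}e(H)=N-2J(G_n).\tag{1}$$
Put $\sigma_K=\min\{n:k_n\le K\}$, and call $T=\sigma_2$ the *collapse time*.

**Result 1:** *Collapse to a matching.*

Theorem 2.1 in Sec. II shows that $\mathbf E\sigma_K=O(N\log N+N^2/K)$, uniformly in the initial graph. Hence almost all nodes are leaves once $n\gg N\log N$.

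**Result 2:** *Exact asymptotics of the collapse.*

Sec. III describes two time scales in terms of one explicit rate $\lambda(i)$ for each Markov state.

- *2-a. Law of large numbers:* For $N\log N\ll n\ll N^2$, Theorem 3.1 gives $k_n\sim N^2/\big(2\sum_{j<n}\lambda(\theta_j)\big)$, together with the leading correction to the degree distribution.
- *2-b. Weak convergence:* For $n$ of order $N^2$, Theorem 3.2 identifies the limit of the excess as a death process that jumps from $k$ to $k-2$ at rate $\lambda(\theta)(k-1)(k-2)$. Corollary 3.1 gives the limit law of $T/N^2$.

**Result 3:** *Cancelled steps without Markovian dynamics.*

If drawing a protected node cancels the step, the same collapse takes order $N^3$ steps. Theorem 4.1 in Sec. IV gives the limit law.

### Related Works:

Growing duplication graphs were studied by Chung et al. [2], and later by Hermann and Pfaffelhuber [3] and Jordan [4]. Dey et al. [5] obtain degree tails and local limits when the copy may be joined to its parent. Backhausz and Móri [6] and Thörnblad [7] add a deletion step that isolates a node.

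The closest works concern graphs of fixed size. Farid and Christensen [8] study node deletion and duplication through rate equations and simulation. Bienvenu, Débarre and Lambert [9] analyze full duplication with edge loss. The Moran forest of Bienvenu, Duchamps and Foutel-Rodier [10] is the stationary law of Algorithm 1 with $p=0$ and no protection. It has a nondegenerate degree distribution and a largest tree of order $\log N$. These models do not protect the neighbors of leaves, and we know of no earlier analysis of the resulting collapse.

Our proofs use the perturbed test function method of Kushner [11], whose Liapunov version is also used in [1]. The limiting death process is a relative of the block counting process of Kingman's coalescent [12].

## II. COLLAPSE OF THE FIXED SIZE MARKOV-MODULATED RANDOM GRAPH

We let $N\to\infty$ under the following assumption.

- **(A)** The parameters $M,Q,\pi_0,p,q$ are fixed, $Q$ is an irreducible generator, and $0\le p(i)<1$ and $0<q(i)\le1$ for all $i$. Moreover $\rho=\rho_N\le 1/N$.

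This includes the regime $\rho\ll1/N$ of [1]. Some restriction on $p$ is necessary, since a complete graph stays complete when $p\equiv1$.

Suppose that $G_0$ has no isolated node and $k_0\geq1$. A deletion never isolates a node, so the graph between Steps 1 and 2 has at most $(N-1)/2$ components. Thus $k_n\ge1$ for all $n$, and a deletable node always exists. The sequence $k_n$ is nonincreasing and has the parity of $N$. Since $|H|\le 3e(H)$ when $|H|\ge3$, at most $3k_n$ nodes lie outside dimers.

**Theorem 2.1.** *Assume (A). There is a constant $C$ such that, for all large $N$, every $G_0$ without isolated nodes and with $k_0\ge1$, every $\theta_0$, and every integer $K\ge2$,*
$$\mathbf E\,\sigma_K\le C\left(N\log N+\frac{N^2}{K}\right).\tag{2}$$
*In particular $\mathbf ET=O(N^2)$. For all $n\ge T$, at most three nodes lie outside dimers if $N$ is odd, and at most six if $N$ is even.*

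The proof is in Appendix C. Markov's inequality with $K=\lfloor\epsilon N\rfloor$ gives the following consequence.

**Corollary 2.1.** *If $n/(N\log N)\to\infty$, then $\mathbf E g_n(1)\to1$.*

The recursion in [1, Theorem 2.1] behaves differently. Its balance equation at degree two forces a fixed point to satisfy $\bar g(2)\ge c\,\bar g(1)$, with $c>0$ independent of $N$. That fixed point therefore does not describe the graph when the protection rule is enforced.

## III. ASYMPTOTICS OF THE DEGREE DISTRIBUTION AND OF THE COLLAPSE TIME

When the excess $k$ is small compared with $N$, the graph consists mostly of dimers and about $k$ trimers. A typical step turns one trimer into a dimer and another dimer into a trimer. A split needs a component of at least five nodes, so a trimer must gain two nodes before it shrinks. This suggests a splitting probability of order $k^2/N^2$ per step.

Appendix B shows that the exact coefficient is
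$$\kappa(p)=\frac{3(1-p)\,(20+5p-26p^2-15p^3+28p^4-8p^5)}{5(3-p)^2},\tag{3}$$
which is positive on $[0,1)$. Define
$$\lambda(i)=q(i)\,\kappa(p(i)),\qquad \Lambda_n=\frac1{N^2}\sum_{j<n}\lambda(\theta_j).\tag{4}$$

### A. Law of Large Numbers for the Degree Distribution

**Theorem 3.1.** *Assume (A), and let $G_0$ be any connected graph on $N$ nodes. Let $n=n_N$ satisfy $n/(N\log N)\to\infty$ and $n/N^2\to0$. Then*
$$k_n=\frac{1+o_P(1)}{2\Lambda_n},\qquad
g_n(2)=\frac{3(1+p(\theta_n))}{3-p(\theta_n)}\cdot\frac{1+o_P(1)}{2N\Lambda_n},\qquad
\sum_{i\ge3}g_n(i)=o_P\!\left(\frac Nn\right).\tag{5}$$

The proof is in Appendix E. The current Markov state fixes only the proportion of triangles among the trimers. The number of trimers depends on the entire past of the chain, through $\Lambda_n$.

### B. Limit Markov-modulated Death Process

Fix the parity of $N$. Let $Z(\cdot)$ be independent of $\theta$, take values in the positive integers of that parity, and jump from $k$ to $k-2$ at rate $(k-1)(k-2)$. Its mean holding times are summable, so we can start it from infinity. Its absorption time is then
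$$\zeta=\sum_{k\ge3,\ k\equiv N\ (\mathrm{mod}\ 2)}\frac{E_k}{(k-1)(k-2)},\qquad
\mathbf E\zeta=\begin{cases}\log2,&N\text{ odd},\\ 1-\log 2,&N\text{ even},\end{cases}\tag{6}$$
where the $E_k$ are independent exponential variables of mean one.

**Theorem 3.2.** *Assume (A), let $G_0$ be connected, and let $N\to\infty$ with fixed parity. Fix $0<t_1<\cdots<t_m$ and put $n_l=\lfloor t_lN^2\rfloor$. Given the path $\theta$, the conditional laws of*
$$(k_{n_1},\ldots,k_{n_m})\qquad\text{and}\qquad\big(Z(\Lambda_{n_1}),\ldots,Z(\Lambda_{n_m})\big)$$
*are at total variation distance $o_P(1)$.*

**Corollary 3.1.** *Under the same conditions:*

1. *If $\rho N^2\to\infty$ or $M=1$, then $T/N^2\Rightarrow\zeta/\bar\lambda$. Here $\bar\lambda=\sum_i\pi(i)\lambda(i)$ and $\pi$ is the stationary law of $Q$.*
2. *If $\rho N^2\to\rho_*\in[0,\infty)$, then $T/N^2\Rightarrow T_\infty$, where $\int_0^{T_\infty}\lambda(\theta(s))\,ds=\zeta$. Here $\theta(\cdot)$ is independent of $\zeta$ and has generator $\rho_*Q$ and initial law $\pi_0$.*

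*In both cases all moments converge.*

The proofs are in Appendix F. The odd and even versions of (6), taken independent, add up to half the height of Kingman's coalescent in distribution.

## IV. DISCUSSION AND EXTENSION: CANCELLED STEPS WITHOUT MARKOVIAN DYNAMICS

Consider now the second reading of the protection rule. With probability $q$, a node is drawn uniformly from all $N$ nodes. If it is protected, nothing happens. Otherwise it is deleted and Step 2 follows.

**Theorem 4.1.** *Let $M=1$, $0\le p<1$ and $0<q\le 1$, and let $G_0$ be connected. Let $T'$ be the collapse time with cancelled steps. As $N\to\infty$ with fixed parity,*
$$\frac{T'}{N^3}\ \Rightarrow\ \frac{3-p}{6q\,\kappa(p)}\sum_{k\ge3,\ k\equiv N\ (\mathrm{mod}\ 2)}\frac{E_k}{k(k-1)(k-2)}.\tag{7}$$

The proof is in Appendix G.

*Remark 1. Dependence on parity:* The series in (7) has mean $\log2-\frac12$ for odd $N$ and $\frac34-\log2$ for even $N$. Both readings therefore give a collapse whose duration depends on the parity of $N$ at leading order.

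## V. NUMERICAL EXAMPLES

The following values are evaluations of the limit formulas for parameters used in [1]. They are not simulation results.

*Example 1:* Let $M=1$, $p=0.4$ and $q=0.1$. Then $\kappa(p)\approx0.933$, and Theorem 3.1 gives $g_n(2)\approx8.66\,N/n$. The ratio $\mathbf ET/N^2$ tends to about $7.43$ along odd $N$ and $3.29$ along even $N$.

*Example 2:* Take three states with $(p,q)=(0.05,0.05)$, $(0.2,0.1)$ and $(0.4,0.15)$. The rates $\lambda(i)$ are about $0.066$, $0.122$ and $0.140$. Switching changes the speed of the collapse by roughly a factor of two.

## VI. CONCLUSION

Protecting the neighbors of leaves drives the fixed size duplication-deletion graph to a matching, apart from at most six nodes. In the limit, the Markov chain acts on the number of components only through the clock $\Lambda_n$. This gives the decay of the degree distribution and the law of the collapse time. The growing graph ($r>0$ in [1]) is not treated here, and the effect of protection on its power law remains open.

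## APPENDIX

### A. Notation and Moment Bounds

Throughout, $N$ is large and $\delta=1/(N-1)$. Positive constants $c,C$ may change from line to line and do not depend on $N$ or the graph. The symbols $\mathbf E_*,\mathbf P_*$ refer to one active step from a given graph of excess $k$, with parameter $p$. The increment in that step is written $\Delta$. The $\sigma$-algebra $\mathcal F_n$ is generated by $G_0,\ldots,G_n$ and the *whole* path $\theta$.

Let $d(H)$ be the number of deletable nodes of a component $H$, and let $U=\sum_Hd(H)$. A dimer has none. If $|H|\ge3$, every leaf is deletable, and distinct protected nodes have distinct leaves. Hence
$$d(H)\ge |H|/2\quad(|H|\ge3),\qquad k/2\le U\le3k.\tag{8}$$

For $w\in H$, let $s(w)$ be the number of components of $H-w$. It is at most the degree of $w$ in a spanning tree of $H$, so
$$\sum_{w\in H}(s(w)-1)\le e(H),\qquad \sum_{w\in H}s(w)\le 2|H|,\qquad\sum_{w\in H}s(w)^2\le2|H|^2.\tag{9}$$

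Define
$$B_j=\sum_H\binom{e(H)}{j},\qquad W=\sum_H(e(H)-1)_+ .$$
Thus $B_1=k$ and $W\le \min(k,B_2)$. The components with $e(H)\ge j\ge1$ contain $O(B_j)$ nodes, and those with $e(H)\ge2$ contain at most $4W$ nodes.

**Lemma A.1.** *There is a constant $C_1$ with the following property. Let $1\le K\le N/20$, $m_K=\lceil C_1K\log N\rceil$ and $\tau_K=\sigma_K+m_K$. On $\{n\ge\tau_K\}$,*
$$\mathbf E[B_j(G_n)\mid\mathcal F_{\sigma_K}]\le \frac{CK^j}{N^{j-1}}\quad(1\le j\le4),\qquad
\mathbf E\left[\binom{W(G_n)}j\,\middle|\,\mathcal F_{\sigma_K}\right]\le C\left(\frac{K^2}N\right)^j\quad(1\le j\le3).$$

*Proof.* Suppose $k\le K$. By (8), the deletion hits a component of excess $e$ with probability at least $e/(6K)$. The resulting pieces have total excess at most $e-1$. So $B_j$ falls by at least $\binom{e-1}{j-1}$, and $W$ falls by at least one if $e\ge2$. Neither quantity increases in a deletion.

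For $j\ge2$, duplication raises $B_j$ in expectation by $\delta\sum(e+2)\binom e{j-1}$, summed over the components after the deletion. We have
$$(e+2)\binom e{j-1}=j\binom ej+(j+1)\binom e{j-1}.$$
Duplication raises $W$ by at most one, and does so with probability at most $3K\delta$. Since $\delta\le1/(12K)$,
$$\mathbf E_*\Delta B_j\le-\frac{jB_j}{12K}+5\delta B_{j-1}\quad(2\le j\le4),$$
$$\mathbf E_*\Delta\binom Wj\le-\frac j{6K}\binom Wj+3K\delta\binom W{j-1}.$$
A step is active with probability at least $\min_iq(i)$. All these quantities are at most $N^4$, so their initial values contribute less than $N^{-3}$ after $O(K\log N)$ steps. Induction on $j$, starting from $B_1\le K$ and $\binom W0=1$, proves the lemma. ∎

### B. The Effective Splitting Rate

The drift of $J$ is carried by rare pentamers. We add a small corrector that makes the drift depend only on $k$, up to a controlled error. Put $\varepsilon=k/N$ and
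$$\mathcal E=B_4+\varepsilon B_3+\varepsilon^2B_2+\varepsilon^3k+W(W-1)/N.$$

**Lemma B.1.** *For each $p\in[0,1)$ there is a function $F=F_p$ of the graph such that*
$$|F|\le C(B_3+\varepsilon B_2+\varepsilon^2k),\qquad |F|\le C(W+\varepsilon^2k),\tag{10}$$
$$\mathbf E_*\Delta(J+F)=\kappa(p)\frac{(k-1)(k-2)}{N^2}+O(\mathcal E/k),\tag{11}$$
$$\mathbf E_*\big(\Delta(J+F)\big)^2\le C(B_3/k+B_2/N+\varepsilon^2).\tag{12}$$

*Proof.* **(1) Construction.** A trimer $S$ is a path $P_3$, with $d=2$, or a triangle $K_3$, with $d=3$. On these two types define the generator
$$\mathcal Af(S)=d(S)\big[(1-p)f(P_3)+pf(K_3)-f(S)\big].$$
Its eigenvalues are $0$ and $-(3-p)$. Its stationary law $\nu$ and the $\nu$-mean $\bar d$ of $d$ satisfy
$$\nu(K_3)=\frac{2p}{3-p},\qquad \bar d=\frac6{3-p},\qquad \mathcal Ad=-(3-p)(d-\bar d).\tag{13}$$

For isomorphism types $H,H'$, let $b(H,H')$ be the sum, over $u\in H$, of the probability that duplicating $u$ turns $H$ into $H'$. For a pentamer $H'$ and a tetramer $H$, put
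$$f_1(H')=\frac1{d(H')}\sum_{w\in H'\text{ deletable}}(s(w)-1),\qquad a(H)=\sum_{H'}b(H,H')f_1(H').$$
Let $f_2(H,\cdot)$ be the unique solution of
$$(d(H)-\mathcal A)f_2(H,\cdot)=a(H)\,d(\cdot),\tag{14}$$
and put $\chi(S,S')=\sum_Hb(S,H)f_2(H,S')$. Averaging (14) shows that the $\nu\otimes\nu$-mean of $\chi$ is
$$\kappa=\bar d\sum_{S,H}\nu(S)\,b(S,H)\,\frac{a(H)}{d(H)}.\tag{15}$$
Consequently there is a function $f_3$ of three trimer types with
$$(\mathcal A_1+\mathcal A_2+\mathcal A_3)f_3(S_1,S_2,S_3)=d(S_2)\big(\kappa-\chi(S_1,S_3)\big),\tag{16}$$
where $\mathcal A_i$ acts on the $i$th argument. Indeed, the operator has a simple eigenvalue zero, and the right side has $\nu^{\otimes3}$-mean zero.

In the rest of this step and in steps (2) and (3), sums run over components of the graph: pentamers $H'$, tetramers $H$, trimers $S$, and ordered triples of distinct trimers. Set $F=F_1+\delta F_2+\delta^2F_3$, where
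$$F_1=\sum_{H'}f_1(H'),\qquad F_2=\sum_{H,S}f_2(H,S),\qquad F_3=\sum_{S_1,S_2,S_3}f_3(S_1,S_2,S_3).$$
Counting terms gives (10).

**(2) Drift.** Write $\mathcal Lf=U\,\mathbf E_*\Delta f$. This is the sum, over deletable $w$, of the expected increment given $w$. By (9),
$$\mathcal LJ=\sum_{H'}d(H')f_1(H')+O(B_4).$$

Consider $F_1$. Deletions in pentamers contribute $-\sum d(H')f_1(H')$, and deletions in larger components contribute $O(B_4)$. Duplications in pentamers contribute $O(\varepsilon B_3)$. Duplications in tetramers just created by the deletion contribute $O(\delta B_3)$. Duplications in old tetramers contribute $\delta\sum_Ha(H)(U-d(H))$. For each tetramer, $U-d(H)=\sum_Sd(S)+O(W-1)$. Thus
$$\mathcal L(J+F_1)=\delta\sum_{H,S}a(H)d(S)+O(\mathcal E).\tag{17}$$

For $F_2$, distinguish the location of $w$.

- *In a trimer $S_2$.* With probability $1-O(\varepsilon)$ the parent lies in a dimer, and $S_2$ is replaced by a fresh trimer. This contributes $\sum_{H,S}\mathcal Af_2(H,S)+O(\varepsilon kB_2)$. A parent in another trimer $S_1$ creates a tetramer, whose new terms contribute $\delta\sum d(S_2)\chi(S_1,S_3)$. The remaining changes have size $O(B_2)$ with probability $O(\varepsilon)$, or size $O(k)$ with probability $O(\delta B_2)$ when the parent is in a tetramer. They contribute $O(\varepsilon kB_2)$.
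- *In a tetramer.* The loss of its terms contributes $-\sum_{H,S}d(H)f_2(H,S)$. If the parent lies in a dimer, two new trimers are paired with the other tetramers, contributing $O(W(W-1))$. Otherwise, with probability $O(\varepsilon)$, the further change is $O(k)$. This contributes $O(\varepsilon kB_2)$.
- *In a larger component.* The change is $O(k\,s(w))$, which contributes $O(kB_3)$ by (9).

Hence
$$\delta\mathcal LF_2=\delta\sum_{H,S}(\mathcal A-d(H))f_2(H,S)+\delta^2\sum_{S_1,S_2,S_3} d(S_2)\chi(S_1,S_3)+O(\mathcal E).\tag{18}$$

Adding or removing a trimer changes $F_3$ by $O(k^2)$. Separating the case in which $w$ lies in a trimer and the parent in a dimer gives
$$\mathcal LF_3=\sum_{S_1,S_2,S_3}(\mathcal A_1+\mathcal A_2+\mathcal A_3)f_3+O(\varepsilon k^3+k^2B_2).\tag{19}$$

Combining (17)–(19) with (14) and (16),
$$\mathcal L(J+F)=\kappa\,\delta^2\sum_{S_1,S_2,S_3}d(S_2)+O(\mathcal E).$$
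There are $k-O(W)$ trimers, containing $U-O(W)$ deletable nodes. The last sum therefore equals $U(k-1)(k-2)+O(k^2W)$. Since $\delta^2=N^{-2}+O(N^{-3})$, division by $U$ gives (11).

**(3) Second moment.** If $w$ lies in a component of at least five nodes, then $|\Delta(J+F)|\le Cs(w)$. By (9), such $w$ contribute $O(B_3/k)$ to (12). For other $w$, the value of $J$ is unchanged and $\delta F_2+\delta^2F_3$ changes by $O(\varepsilon)$. In that case $F_1$ changes, by $O(1)$, with probability $O(\delta B_2)$. This proves (12).

**(4) Evaluation of (15).** A pentamer can split only if it consists of a node joined to two disjoint dimers, each by one or two edges. There are three such graphs:

| Pentamer | $d$ | $f_1$ |
|---|---|---|
| path $P_5$ | 3 | $1/3$ |
| hammer (a triangle with a pendant path of two edges) | 4 | $1/4$ |
| bowtie (two triangles sharing a node) | 5 | $1/5$ |

Their connected induced subgraphs on four nodes are $P_4$ and the paw (a triangle with a pendant edge). The relevant nonzero weights are:

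| Transition | $b$ |
|---|---|
| $P_3\to P_4$, and $P_4\to P_5$ | $2(1-p)$ |
| $P_3\to$ paw, and $P_4\to$ hammer | $2p+2p(1-p)$ |
| $K_3\to$ paw | $3(1-p)^2$ |
| paw $\to$ hammer | $1-p$ |
| paw $\to$ bowtie | $p+p(1-p)^2$ |

Thus $a(P_4)=(4+2p-3p^2)/6$ and $a(\mathrm{paw})=(5+3p-8p^2+4p^3)/20$. Equation (15) becomes
$$\kappa=\frac6{(3-p)^2}\Big[3(1-p)^2a(P_4)+2p(1-p)(3-2p)\,a(\mathrm{paw})\Big].$$
This is positive and expands to (3). ∎

We record the form in which the lemma is used. Put $\tilde F_n=F_{p(\theta_n)}(G_n)$ and $X_n=J(G_n)+\tilde F_n$. Then
$$X_{n+1}-X_n=\lambda(\theta_n)\frac{(k_n-1)(k_n-2)}{N^2}+r_n+\mu_n.\tag{20}$$
Here $\mu_n$ is the increment of $J+F_{p(\theta_n)}$ minus its conditional mean given $\mathcal F_n$. The remainder $r_n$ consists of the error in (11) and the term $(F_{p(\theta_{n+1})}-F_{p(\theta_n)})(G_{n+1})$.

Let $K\le N/20$ with $\sigma_K$ almost surely finite, let $0<\eta\le1$, and let $n=\tau_K+j$ for a fixed $j\ge0$. Lemma A.1 gives $\mathbf E\,\mathcal E(G_n)\le CK^4/N^3$. By the strong Markov property of $(G_n,\theta_n)$, the event $\theta_{n+1}\ne\theta_n$ has probability $O(\rho)=O(1/N)$. It is $\mathcal F_{\sigma_K}$-measurable, and given $\mathcal F_{\sigma_K}$ the mean of $|F_p(G_{n+1})|$ is $O(K^3/N^2)$. Therefore
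$$\mathbf E\big[|r_n|\mathbf 1\{k_n\ge\eta K\}\big]\le\frac{CK^3}{\eta N^3},\qquad
\mathbf E\big[\mu_n^2\mathbf 1\{k_n\ge\eta K\}\big]\le\frac{CK^2}{\eta N^2}.\tag{21}$$

### C. Proof of Theorem 2.1

The first lemma handles the initial phase, in which the graph may be dense or have protected hubs.

**Lemma C.1.** *For fixed $\epsilon\in(0,1)$, the expected time until $k_n\le\epsilon N$ is $O(N\log N)$, uniformly in the initial state.*

*Proof.* Constants may depend on $\epsilon$. Assume $k>\epsilon N$, so that $\epsilon N/2\le U\le N$.

**(1) A potential.** A *tail* of length $j\ge1$ at $x_0$ is a path $x_0x_1\cdots x_j$ in which $x_j$ is a leaf and $x_1,\ldots,x_{j-1}$ have degree two. Call $x$ an *anchor* if it has a tail of length at most four. Let $t(x)\le4$ be the greatest such length, and fix a tail $P_x$ of that length. Every protected node is an anchor. A node lies on at most nine chosen tails, because a position $1,\ldots,4$ and a direction determine the anchor.

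Put $\alpha=(1-\max_ip(i))/2$ and $\beta=20/\epsilon$. Choose an integer $\gamma$ with $\alpha\gamma\ge\beta+4$. Then choose an integer $R>3$ with $(R-3)^2/2\ge R(\beta\gamma^4+4)$. With $\psi(m)=(R-m)_+^2$, define
$$Y=\sum_H\psi(|H|)+R\sum_{x\text{ anchor}}\gamma^{t(x)}.$$
Call $H$ *small* if $|H|<R$. The integer $Y$ is comparable to the number of small components plus the number of anchors.

**(2) Drift of the potential.** We construct a bounded variable $\xi\le\Delta Y$. For a small component $H$ with $m$ nodes, $h$ of them protected, put
$$\xi_H=\psi\big(m-\mathbf 1\{w\in H\}+\mathbf 1\{u\in H\}\big)-\psi(m).$$
Since $\psi$ is nonnegative and nonincreasing, $\xi_H$ bounds from below the change in the contribution of $H$, even if $H$ splits. The contributions of other components cannot decrease. We have
$$\mathbf P_*(w\in H,\,u\notin H)\ge\frac{(m-h)(N-m)}{N(N-1)},\qquad \mathbf P_*(w\notin H,\,u\in H)\le\frac{(N-m+h)m}{N(N-1)}.$$
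The second difference of $\psi$ at $m$ equals $2$, and its first differences have size at most $2R$. Hence $\mathbf E_*\xi_H\ge(2-3Rh)/N$.

The tail $P_x$ survives unless it contains $w$ or $u$, an event of probability at most $\beta/N$. Say that it is *extended* if $w\notin P_x$, the parent is its leaf, and no edge is copied. This has probability at least $\alpha/N$. The contribution of the anchor $x$ changes by at least
$$\xi_x=-R\gamma^{t(x)}\mathbf 1\{w\in P_x\text{ or }u\in P_x\}+R\gamma^{t(x)+1}\mathbf 1\{t(x)<4,\ P_x\text{ is extended}\}.$$
If $t(x)<4$, then $\mathbf E_*\xi_x\ge4R/N$.

If $t(x)=4$, the middle node $x_2$ is deletable. Its deletion splits off an additional component, which has at most three nodes at the end of the step. So we may take
$$\xi=\sum_{H\text{ small}}\xi_H+\sum_{x\text{ anchor}}\xi_x+\psi(3)\,\mathbf 1\{w\text{ is the middle of a chosen tail of length }4\}.$$
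A node is the middle of at most two such tails. By the choice of $R$, each anchor with $t(x)=4$ also contributes at least $4R/N$ to $\mathbf E_*\xi$, after receiving its share of the last term. The anchors thus outweigh the losses $3Rh/N$, and
$$\mathbf E_*\xi\ge cY/N,\qquad|\xi|\le C,\qquad \mathbf P_*(\xi\ne0)\le CY/N.$$
Use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. For a sufficiently large constant $y_0$ this gives
$$\mathbf E_*\Delta\log(Y+y_0)\ge c/N\qquad\text{when }Y\ge1.\tag{22}$$

**(3) The case $Y=0$.** Let $L\ge N/2$ be the number of edges. In every state,
$$\mathbf E_*\Delta\log L\le\frac{\mathbf E_*\Delta L}{L}\le\frac{1+2\delta L}{L}\le \frac5N.$$
If $Y=0$, then $Y$ cannot decrease. There are also no leaves, so all nodes are deletable and
$$\mathbf E_*\Delta L\le1-2(1-p)L/N.$$
When $L\ge N/\alpha$, it follows that $\mathbf E_*\Delta\log L\le-3\alpha/N$. When $L<N/\alpha$, Jensen's inequality shows that the new node is a leaf with probability at least $(1-p)^{2\delta L}\ge c$. In that case $\mathbf E_*\Delta\log(Y+y_0)\ge c$.

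For a large constant $A$, the function $A\log(Y+y_0)-\log L$ therefore has drift at least $c/N$ whenever $k>\epsilon N$. Its absolute value is $O(\log N)$. Optional stopping proves the lemma. ∎

*Proof of Theorem 2.1.* Let $K\ge4$ be even, and suppose that $k_0\le K\le\epsilon N$, with $\epsilon\le1/20$ to be chosen. Before $\sigma_{K/2}$ we have $k_n\geq3$ and $(k_n-1)(k_n-2)\ge K^2/18$.

Put $\ell=\lceil AN^2/K\rceil$. Sum (20) over those $n\in[m_K,m_K+\ell)$ that precede $\sigma_{K/2}$. By (1) and (10), the sum has absolute value at most $CK$. Taking expectations and using (21),
$$CK\ge\ell\left(\frac{cK^2}{N^2}\,\mathbf P(\sigma_{K/2}>m_K+\ell)-\frac{CK^3}{N^3}\right).$$
The probability is thus at most $C/A+C\epsilon$. Fix $A$ large and $\epsilon$ small so that this is at most $1/2$. The Markov property gives
$$\mathbf E\sigma_{K/2}\le C(K\log N+N^2/K).$$
For a general initial graph, use Lemma C.1 to reach excess at most $\epsilon N/2$. Summing the last bound over the levels $2K,4K,\ldots$ not exceeding $\epsilon N$ proves (2). ∎

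### D. A Lower Bound on the Excess

One deletion can create order $N$ components, for example in a graph made of many triangles with a common node. The next lemma shows that such jumps do not bypass the regimes of Sec. III.

**Lemma D.1.** *If $G_0$ is connected and $240\le K=o(N/\log N)$, then $\mathbf P(k_{\tau_K}\ge K/30)\to1$.*

*Proof.* Let $\Pi$ be the largest number of disjoint connected sets of three nodes. Let $V$ be the number of nodes missed by a maximum matching. Both are at most $k$. In one step, $\Pi$ changes by at most one and $V$ by at most two.

Fix a maximum packing of triples. For $\Pi$ to fall, the deletion must hit the packing and the parent must lie outside the dimers. By (8),
$$\mathbf P_*(\Delta\Pi=-1)\le\frac{3\Pi}U\cdot3k\delta\le18\,\delta\,\Pi.\tag{23}$$

Removing the packing leaves only isolated nodes and isolated edges. Each of these isolated nodes is either unmatched or matched into the packing, so there are at most $V+3\Pi$ of them. At least $N-6\Pi-V$ nodes therefore lie in the isolated edges. If the deletion avoids the packing and the parent lies in an intact one of these edges, then $\Pi$ rises. Consequently
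$$\mathbf P_*(\Delta\Pi=1)\ge1/4\qquad\text{if }\Pi\le k/12\text{ and }6\Pi+V\le N/4.\tag{24}$$

Choose an integer $\ell$ with $K\log N\ll\ell\ll N$. Call a time *regular* if $k>K$ and $V\le K+2\ell$. Put
$$\Pi_0=\lfloor K/12\rfloor,\qquad x=\frac N{25K},\qquad h=x^{(\Pi_0-\Pi)_+}.$$
Note that $x\to\infty$. At a regular time with $\Pi\le\Pi_0$, the bound (24) applies and (23) is at most $1/(16x)$. At every regular time it follows that $\mathbf E_*\Delta h\le-h/8+1$. For $n>\ell$, iteration gives
$$\mathbf E\big[h(G_n)\mathbf 1\{n-\ell,\ldots,n-1\text{ are regular}\}\big]\le(1-c)^\ell x^{\Pi_0}+C\le C'.$$
If $\sigma_K=n$, all these times are regular, because $V(G_n)\le K$. Hence
$$\mathbf P\big(\sigma_K=n,\ \Pi(G_n)\le\Pi_0/2\big)\le Cx^{-\Pi_0/2}=O(N^{-5}).$$
For the last bound, use $\Pi_0\ge20$ when $K\le\sqrt N$, and $x\ge4$ otherwise. We sum this over $\ell<n\le N^3$.

Theorem 2.1 gives $\mathbf P(\sigma_K>N^3)\to0$. By (8) and (9), $\mathbf E_*\Delta J\le k/U\le2$. Since $J(G_0)=1$,
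$$\mathbf P(\sigma_K\le\ell)\le\frac{2(1+2\ell)}{N-K}\to0.$$
Thus $\Pi(G_{\sigma_K})>\Pi_0/2\ge K/30+K/160$ with probability tending to one. By (23), the expected number of decreases of $\Pi$ in the next $m_K$ steps is at most $18\delta Km_K=o(K)$. As $k\ge\Pi$, the lemma follows. ∎

### E. Proof of Theorem 3.1

**(1) The excess.** Fix $A\ge30$. Put $K=\lceil AN^2/n\rceil$, $\tau=\tau_K$ and $z_j=nk_j/N^2$. Then $K\to\infty$ and $K=o(N/\log N)$. By Theorem 2.1 and Lemma D.1, with probability at least $1-C/\sqrt A-o(1)$,
$$\tau\le n/\sqrt A\qquad\text{and}\qquad z_\tau\ge A/30.\tag{25}$$

Let $\lambda_*=\max_i\lambda(i)$. Let $\tau'$ be the smaller of $\tau+n$ and the first $j\ge\tau$ with $z_j<1/(2+2\lambda_*)$. Keep $A$ fixed. By (21), $\sum_{\tau\le j<\tau'}|r_j|$ has mean $O(K^2/N)=o(K)$. By Doob's inequality, the corresponding partial sums of $\mu_j$ are uniformly $O_P(\sqrt K)$.

The corrector is also negligible. For fixed $\eta>0$, Lemma A.1 gives $\mathbf P(W(G_{\tau+j})\ge\eta K)=O((K/N)^3)$. Apply this at the $O(N^2/K^2)$ multiples $j\le n$ of $\lfloor\eta K\rfloor$. Since $W$ rises by at most one per step, we obtain from (10)
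$$\max_{\tau\le j\le\tau+n}\big(W(G_j)+|\tilde F_j|\big)=o_P(K).\tag{26}$$

Summing (20) now yields, uniformly for $\tau\le j\le\tau'$,
$$z_j=z_\tau-\frac2n\sum_{\tau\le i<j}\lambda(\theta_i)z_i^2+o_P(1).$$
The $z_j$ are bounded by $A+1$, so Gronwall's inequality gives, again uniformly,
$$z_j=\Big(\frac1{z_\tau}+\frac2n\sum_{\tau\le i<j}\lambda(\theta_i)\Big)^{-1}+o_P(1).$$
On (25), the main term is at least $1/(1+2\lambda_*)$. Hence $\tau'=\tau+n$ there, except with probability $o(1)$. Taking $j=n$ gives
$$\frac1{z_n}=\frac2n\sum_{i<n}\lambda(\theta_i)+O(A^{-1/2})+o_P(1)$$
on (25). Letting $A\to\infty$ proves the first assertion of (5).

**(2) The degrees.** For a given $p$, let $D=\sum_S(d(S)-\bar d)$, summed over the trimers. Then $|D|\le k$. By (13) and the case distinction used for (19),
$$\mathcal LD=-(3-p)D+O(B_2+\varepsilon k).\tag{27}$$
Also $U\,\mathbf E_*(\Delta D)^2\le C(k+B_2)$ by (9). For $k\le K$ it follows that
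$$\mathbf E_*\Delta(D^2)\le-D^2/K+C(1+B_2+K^2/N).$$

Put $\ell=\lfloor\sqrt{KN}\rfloor$. Since $\rho\ell\to0$, the chain $\theta$ is constant on $[n-\ell,n]$ with probability tending to one. On this event, if also $\tau\le n-\ell$, Lemma A.1 gives, with $p=p(\theta_n)$,
$$\mathbf E[D(G_n)^2\mid\mathcal F_{\sigma_K}]\le K^2e^{-c\ell/K}+C(K+K^3/N)=o(K^2).$$
Together with (25) and (26), and since $A$ is arbitrary, this shows that $D(G_n)$ and $W(G_n)$ are $o_P(N^2/n)$.

There are thus $(1+o_P(1))k_n$ trimers, of which $(2p/(3-p)+o_P(1))k_n$ are triangles. A path has one node of degree two and a triangle has three. Larger components contain at most $4W$ nodes. Since $1+4p/(3-p)=3(1+p)/(3-p)$, the rest of (5) follows. ∎

### F. Proof of Theorem 3.2 and Corollary 3.1

**(1) Bounded excess.** Fix $K\ge240$ and $t\ge t_m$. Constants in this step may depend on both. For $\varphi:\{1,\ldots,K\}\to[0,1]$, let $\nabla\varphi(k)=\varphi(k-2)-\varphi(k)$ if $k\ge3$, and $\nabla\varphi(k)=0$ otherwise. The generator of $Z$ is
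$$\mathcal Q\varphi(k)=(k-1)(k-2)\nabla\varphi(k).$$
For $n\ge\tau_K$, put $\Phi_n=\varphi(k_n)+\nabla\varphi(k_n)\tilde F_n$, and define $r_n'$ by
$$\Phi_{n+1}-\Phi_n=\nabla\varphi(k_n)(X_{n+1}-X_n)+r'_n.$$

The remainder $r_n'$ is bounded and vanishes unless a split occurs. Suppose that a split occurs with $W(G_n)\le2$. Then the only component larger than a trimer is a pentamer, and it breaks into two dimers. So $k$ falls by exactly two and $G_{n+1}$ has no pentamer, which gives $\tilde F_{n+1}=O(1/N)$. Hence
$$|r'_n|\le C\binom{W(G_n)}3+\frac{CB_3(G_n)}N.$$
By Lemma A.1 and (21) with $\eta=1/K$, the sum of $|r_n|+|r_n'|$ over the $tN^2$ steps after $\tau_K$ has mean $O(1/N)$. On $\{n\ge\tau_K\}$, the conditional mean of $|\tilde F_n|$ given $\mathcal F_{\sigma_K}$ is $O(N^{-2})$.

Let $i$ be $\tau_K$ or one of the times $\max(\tau_K,n_l)$. For $n\ge i$, let the row vector $v_n$ be the conditional law of $k_n$ given $\mathcal F_i$. Taking indicator functions for $\varphi$ and using (20),
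$$v_n=v_i+\sum_{i\le j<n}\frac{\lambda(\theta_j)}{N^2}\,v_j\mathcal Q+\mathrm{err}_n,\qquad \sup_{n\le tN^2}\mathbf E\big[\|\mathrm{err}_n\|_1\mathbf 1\{n\ge i\}\big]=O(1/N).$$
The vector $v_i\exp((\Lambda_n-\Lambda_i)\mathcal Q)$ satisfies the same equation with error $O(N^{-2})$. By Gronwall's inequality, the expected distance between the two vectors on $\{n\geq i\}$ is $O(1/N)$.

Apply this successively at the times $n_l$. On $\{\tau_K\le n_1\}$, the law of $(k_{n_l})_l$ given $\mathcal F_{\tau_K}$ is then within $o_P(1)$, in total variation, of the law of the death process started at $k_{\tau_K}$ and observed at the times $\Lambda_{n_l}-\Lambda_{\tau_K}$.

**(2) Entrance from infinity.** Theorem 2.1 gives $\mathbf E\tau_K/N^2\le C/K+o(1)$, with $C$ independent of $K$. Lemma D.1 gives $k_{\tau_K}\ge K/30$ with probability tending to one.

The death process started at $k$ can be realized as $Z(\zeta_k+\cdot)$, where $\zeta_k$ is the hitting time of $k$ and $\mathbf E\zeta_k\le C/k$. Thus both time shifts, $\zeta_{k_{\tau_K}}$ and $\Lambda_{\tau_K}$, tend to zero in probability as $N\to\infty$ and then $K\to\infty$. The times $\Lambda_{n_l}$ lie in a fixed compact subset of $(0,\infty)$. On such a set the integer-valued process $Z$ is uniformly continuous in probability. The shifts therefore change the observed values with vanishing probability. This proves Theorem 3.2.

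**(3) The corollary.** Since $\{T\le n\}=\{k_n\le2\}$, for each $t>0$,
$$\mathbf P(T\le tN^2)=\mathbf P(\zeta\le\Lambda_{\lfloor tN^2\rfloor})+o(1).$$
If $\rho N^2\to\infty$, the Poisson equation $Qf=\bar\lambda-\lambda$ writes $\sum_{j<n}(\lambda(\theta_j)-\bar\lambda)$ as $O(1/\rho)$ plus a martingale of variance $O(n/\rho)$. So $\Lambda_{\lfloor tN^2\rfloor}\to t\bar\lambda$ in probability, which is also immediate for $M=1$.

If $\rho N^2\to\rho_*$, then $\theta_{\lfloor\cdot N^2\rfloor}$ converges weakly to the chain with generator $\rho_*Q$. Hence $\Lambda_{\lfloor tN^2\rfloor}\Rightarrow\int_0^t\lambda(\theta(s))\,ds$. As $\zeta$ has a continuous law, both limits follow.

The bound $\mathbf ET\le CN^2$ holds from every state. By the Markov property, $T/N^2$ has exponential tails uniformly in $N$, and so the moments converge. ∎

### G. Proof of Theorem 4.1

Run Algorithm 1 with deletion probability one, and write $U_j=U(G_j)$. Then $T'$ has the law of $\sum_{j<T}\Gamma_j$. Here, given the graphs, the $\Gamma_j$ are independent geometric variables with means $N/(qU_j)$.

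Fix an integer $K'\geq 8$. There are at most $\sigma_m$ steps with $m<k_j\le2m$, and each has $\Gamma_j$ of conditional mean at most $2N/(qm)$. Sum (2) over $m=K',2K',4K',\ldots$. The steps with $k_j>K'$ contribute in expectation at most
$$C\big(N^2\log N+N^3/K'^2\big).\tag{28}$$

For $3\le k\le K'$ with the parity of $N$, let $I_k$ be the interval of times at which $k_j=k$. By Theorem 3.2 and monotonicity of the excess, the variables $|I_k|/N^2$ converge jointly in law to $E_k/\big(\kappa(p)(k-1)(k-2)\big)$. Put $K=30(K'+1)$. By Lemma D.1, all these intervals lie after $\tau_K$ with probability tending to one.

We have $D=U-\bar dk+O(W)$. For bounded $k$, equation (27) therefore reads
$$\mathbf E_*\Delta D=-(3-p)\left(1-\frac{\bar d\,k}U\right)+O(B_2+1/N).$$
Sum this over $I_k$, recalling that $T=O_P(N^2)$. The function $D$ is bounded, so the total increment is $O(1)$ and the martingale part is $O_P(N)$. The errors sum to $O_P(N)$ by Lemma A.1. Thus
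$$\sum_{j\in I_k}\frac N{qU_j}=\frac{N|I_k|}{q\,\bar d\,k}+O_P(N^2).$$
The conditional variance of $\sum_{j\in I_k}\Gamma_j$ is at most $TN^2/q^2=O_P(N^4)$, so its fluctuations are $o_P(N^3)$. Substitute $\bar d=6/(3-p)$, sum over $k\le K'$, and let $K'\to\infty$ using (28). This gives (7). ∎
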